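# Optimal Learning to Rank under Multinomial Logit Choice without the Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When users choose among displayed items, the click rate of an item depends on its competitors. Policies for learning to rank under the multinomial logit (MNL) model therefore invert the logit formula. We show that optimal regret does not require this. For known position biases, we analyse the policy that sorts items by an upper confidence bound on their click-through rate, as if clicks were independent. Its estimates are biased by its own mistakes. Even so, its regret with $J$ items and $T$ rounds is $\tilde O(\sqrt{JT})$, for arbitrary position biases, whenever the optimal click probability is bounded away from one. It also attains the smallest possible coefficient of $\log T$ on every regular instance. We find that coefficient in closed form, for both known and unknown position biases. With $K$ slots, the exact price of not knowing the biases is a sum of $K-1$ terms, one for each adjacent pair of slots. A policy that only tests whether swaps raise or lower click rates pays exactly this price.

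## 1. Introduction

Items displayed together on a web page compete for the user's attention. A designer who wants to learn the best ordering from clicks must decide whether to model that competition. The simplest course is to ignore it: estimate a click-through rate for each item, correct it for position, and sort.

Grant and Leslie (2020) took the other course. They formulated learning to rank (LTR) under MNL choice with position biases, and built policies on estimators of the logit parameters. Their experiments contain a result that their theory does not cover. A baseline that treats clicks as independent performed about as well as their best policy.

This paper asks what the choice model is worth to the learner, and what knowledge of the position biases is worth. We answer both questions exactly, at the level of the leading term of the regret. The choice model is worth nothing. The position biases are worth an explicit amount, which does not depend on the items outside the optimal list.

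### 1.1 Problem Definition

We study the MNL-LTR problem of Grant and Leslie (2020). There are $K$ slots with biases $\lambda_k\in(0,1]$ and $J>K$ items with attractiveness parameters $\alpha_j\in(0,1]$. In round $t$ the decision-maker displays a list $a_t$ of $K$ distinct items. It then observes the clicked slot $Q_t\in\{0,\dots,K\}$, where $0$ means no click. Given the past and $a_t=a$, the law $p(a)$ of $Q_t$ is

$$p_k(a)=\frac{\lambda_k\alpha_{a_k}}{1+W(a)},\qquad p_0(a)=\frac1{1+W(a)},\qquad W(a)=\sum_{k=1}^K\lambda_k\alpha_{a_k}.$$

The expected reward is $r(a)=1-p_0(a)$. For the analysis we number items and slots in decreasing order of their parameters, and put $\lambda_k=0$ for $k>K$. Then $a^*=(1,\dots,K)$ is optimal. Write $W^*=W(a^*)$, $\rho=r(a^*)$, and

$$\Delta(a)=\rho-r(a)=\frac{W^*-W(a)}{(1+W^*)(1+W(a))},\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta(a_t).\tag{1}$$

The $\alpha_j$ are always unknown. In the *known* setting the policy is given the biases. In the *unknown* setting it is given neither their values nor their order.

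An instance is *regular* if $1>\alpha_1>\dots>\alpha_{K+1}$ and, in the unknown setting only, $\lambda_1>\dots>\lambda_K$. A policy, which may depend on $T$, is *consistent* if $\mathrm{Reg}(T)=o(T^\epsilon)$ for every $\epsilon>0$ on every regular instance.

The optimal list has $J-1$ *neighbours*. For $k<K$, the list $a^{(k)}$ exchanges items $k$ and $k+1$ in $a^*$. For $j>K$, the list $a^{(j)}$ replaces item $K$ by item $j$.

### 1.2 On Approaches to the Problem

Existing policies remove the denominator $1+W(a)$ before estimating anything. They repeat a list until a no-click occurs, or compare each item with the no-click option.

Leaving the denominator in creates a feedback loop. A poor list has a small denominator, so its items look better than they are and get promoted. This produces further poor lists. The gain of the loop can be as large as $\rho$. A running average with such feedback need not forget errors at the square-root rate once the gain exceeds $1/2$, as is familiar from Q-learning (Szepesvári, 1997). Our main technical step shows that, for sorted lists, the loop can amplify errors on only $O(\log\log K)$ scales.

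### 1.3 Key Contributions

We make three contributions. First, we give the optimal coefficient of $\log T$ in closed form in both settings. Although there are exponentially many lists, only the $J-1$ neighbours are worth exploring.

Second, we show that sorting by optimistic click-through rates attains this coefficient in the known setting. The same policy is minimax optimal up to logarithms when $\rho$ is bounded away from one. It stores two numbers per item and does not need the horizon.

Third, we attain the coefficient of the unknown setting with a policy that has logarithmic regret on a nonparametric class of choice models.

### 1.4 Related Work

With equal biases, MNL-LTR is the MNL bandit with unit revenues. Its minimax regret is $\tilde\Theta(\sqrt{JT})$ (Agrawal et al., 2019; Chen and Wang, 2018), and J. Yang (2021) gives gap-dependent bounds. For known biases, Chen et al. (2026) obtain $\tilde O(\sqrt{JT})$ regret with a logit likelihood, and allow general revenues. We know of no earlier evaluation of the optimal $\log T$ coefficient for these problems, even with equal biases.

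The closest analysis of a policy that ignores choice is by S. Yang et al. (2021). They prove $\tilde O(K^2\sqrt{JT})$ regret for ordinary UCB on unordered sets, in a class of models that includes MNL. The observation that weak competitors preserve optimism is theirs. Their proof tracks the single threshold between displayed and undisplayed items, whereas a ranking has $K$ interacting thresholds.

For the position-based model, in which clicks are independent, Lagrée et al. (2016) study the estimator used below and give an asymptotic lower bound. In that model the last slot need not be the best place to explore. For unknown biases, Komiyama et al. (2017) express the optimal constant as a semi-infinite program of the type introduced by Graves and Lai (1997). Gauthier et al. (2021, 2022) obtain logarithmic regret by exploring adjacent swaps and last-slot replacements. We show that under MNL choice these experiments are exactly optimal.

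| | Uses the logit model | Biases | Worst-case regret | Optimal $\log T$ coefficient |
|---|---|---|---|---|
| Grant and Leslie (2020) | yes | known | $\tilde O(\sqrt{JT\lambda_1/\lambda_K})$ | not shown |
| Chen et al. (2026) | yes | known | $\tilde O(\sqrt{JT})$ | not shown |
| S. Yang et al. (2021) | no | equal | $\tilde O(K^2\sqrt{JT})$ | not shown |
| **Algorithm 1** | no | known | $\tilde O(\sqrt{JT})$ for $\rho\le\bar\rho<1$ | attained |
| **Algorithm 2** | no | unknown | not claimed | attained |

*Table 1: Guarantees under MNL choice.*

## 2. Inference

### 2.1 Inference with Known Position Biases

Let $\ell_j(t)$ be the bias of the slot holding item $j$ in round $t$, or $0$ if $j$ is not displayed. Let $N_j(t)=\sum_{s<t}\ell_j(s)$, and let $S_j(t)$ count the clicks on $j$ before round $t$. The position-corrected click-through rate is $\hat\theta_j(t)=S_j(t)/N_j(t)$.

To describe its bias, put

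$$\theta_j=\frac{\alpha_j}{1+W^*},\qquad w_j(t)=\ell_j(t)\theta_j,\qquad g_t=\rho-\sum_jw_j(t),\qquad b_t=\frac{g_t}{1-g_t}.$$

We have $0\le g_t\le\rho$ and $1-g_t=(1+W(a_t))/(1+W^*)$. It follows that

$$P(j\text{ is clicked}\mid a_t)=w_j(t)(1+b_t),\qquad \sum_jw_j(t)\le\rho(1-g_t),\qquad \Delta(a_t)\le g_t.\tag{2}$$

Thus the loss $g_t$ inflates every displayed click rate by the factor $1+b_t$. We write $\mu_j(t)=\sum_{s<t}w_j(s)(1+b_s)$ for the sum of the click probabilities of item $j$.

### 2.2 Inference with Unknown Position Biases

Here we use only the direction in which a swap moves click probabilities. Consider any model $a\mapsto p(a)$ with at most one click per round. Call it *ordinal* if there are regular scores $(\alpha,\lambda)$ with the following properties.

1. Suppose item $j$ is in slot $k$ and is exchanged with item $i$, displayed or not. Then the change in $p_k$ has the sign of $\alpha_i-\alpha_j$.
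2. Suppose an item moves from slot $k$ to slot $l$ by an exchange. Then the change in its click probability has the sign of $\lambda_l-\lambda_k$.
3. The sorted list $a^*$ is optimal.

The first property adapts the exchange assumption of Lattimore et al. (2018). A regular MNL instance is ordinal, because an exchange that raises the weight of an option does not raise the weight of any competitor.

Suppose that we guess the two orders and number items and slots accordingly. Define $\hat a$ and $\hat a^{(i)}$ from this numbering, as $a^*$ and $a^{(i)}$ were defined from the true one. The guess has the correct slot order and the correct ordered top $K$ items exactly when all the following claims hold.

| Claim | List shown | Outcome recorded | $o_-$ | $o_+$ |
|---|---|---|---|---|
| item $k$ beats item $k+1$, for $k<K$ | $\hat a^{(k)}$ | clicked slot | $k$ | $k+1$ |
| slot $k$ beats slot $k+1$, for $k<K$ | $\hat a^{(k)}$ | clicked item | $k$ | $k+1$ |
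| item $K$ beats item $j$, for $j>K$ | $\hat a^{(j)}$ | clicked slot | $K$ | none |

A no-click is recorded as $0$. For a given claim, let $q$ be the law of the recorded outcome and let $p=p(\hat a)$. A *bet* is a function $h$ with $h(o_-)\in(0,1]$, $h(o_+)\ge1$, and $h=1$ elsewhere.

If the claim is true, then $q(o_-)<p(o_-)$. If it is false, then $q(o_-)\ge p(o_-)$ and $q(o_+)\le p(o_+)$, so

$$\mathbb E_qh\le\mathbb E_ph\quad\text{for every bet }h.\tag{3}$$

## 3. Concentration Results

We adapt the KL-UCB index of Garivier and Cappé (2011) to the pooled rate $\hat\theta_j$. Let $\mathrm{kl}$ denote Bernoulli relative entropy. Put $d(x,q)=\mathrm{kl}(\lambda_Kx,\lambda_Kq)/\lambda_K$ if $x<q$, and $d(x,q)=0$ otherwise. Define

$$U_j(t)=\sup\{q\in[0,1]:N_j(t)\,d(\hat\theta_j(t),q)\le f(t)\},\qquad f(t)=\log(8t)+4\log\log(8t),$$

with $U_j(t)=1$ when $N_j(t)=0$. Call round $t$ *optimistic* if $U_i(t)\ge\theta_i$ for all $i\le K$. Let $F$ be the total number of rounds that are not optimistic.

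**Lemma 1.** *The following hold under any policy.*

*(a) $\mathbb EF\le CK$ for an absolute constant $C$.*

*(b) For each $j$, $x\in(0,1]$ and $y>0$,*
$$P\big(\exists t:\ |S_j(t)-\mu_j(t)|\ge x\mu_j(t)+y/x\big)\le2e^{-y}.$$

*(c) Let $L=5\log(8JT)$. There is an event $\mathcal G_T$ of probability at least $1-T^{-4}$ on which, for all $j$, $t\le T$ and $x\in(0,1]$,*
$$(1-x)N_j(t)U_j(t)\le(1+x)\mu_j(t)+3L/x.\tag{4}$$

The proof is in Appendix A. The lemma does not show that $U_j$ approaches $\theta_j$, since $\mu_j$ contains the inflation caused by earlier losses.

## 4. Decision-making Algorithms

Our first policy is the baseline of Lagrée et al. (2016) that Grant and Leslie tested, with its Hoeffding index replaced by $U_j$.

> **Algorithm 1: Click-through ranking, for known position biases.**
> In round $t$, place the item with the $k$th largest $U_j(t)$ in the slot with the $k$th largest bias, for $k=1,\dots,K$. Break ties arbitrarily.

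The second policy follows the guess, verify and recover pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023), but fits no model and solves no allocation program. The routine $\mathrm{Sort}(m)$ displays $m$ independent uniformly random lists, then orders both items and slots by their click counts.

> **Algorithm 2: Swap testing, for unknown position biases.** Let $n=\lceil\log T\rceil$, and stop whenever round $T$ ends.
>
> 1. Run $\mathrm{Sort}(\lceil\sqrt n\,\rceil)$ to obtain a guess $\hat a$.
> 2. Display $\hat a$ for $n^3$ rounds, and let $\hat p$ be the empirical outcome law. For a bet $h$, put $\hat m(h)=\mathbb E_{\hat p}h+n^{-1}\sum_o|h(o)-1|$.
> 3. Display each neighbour of $\hat a$ until its claims have been accepted, for at most $n^2$ rounds. Accept a claim once its recorded outcomes satisfy $\prod_s\big(h(o_s)/\hat m(h)\big)\ge n^3T$ for some bet with values in $\{1/n,2/n,\dots,n\}$.
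> 4. If every claim is accepted, display $\hat a$ thereafter. Otherwise run $\mathrm{Sort}(n^2)$ and display the resulting sorted list thereafter.

## 5. Regret Bounds

We begin with the worst-case bound, which does not require regularity.

**Theorem 2.** *For each $\bar\rho\in(0,1)$ there is a constant $C$, depending only on $\bar\rho$, with the following property. On every MNL-LTR instance with $\rho\le\bar\rho$, and for every $T$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C(\log 3K)^C\Big(\sqrt{JT\log(JT)}+J\log^3(JT)\Big).$$

The bound does not involve $\lambda_1/\lambda_K$. Since $\rho\le K/(K+1)$, it covers the whole parameter space for each fixed $K$. The $\Omega(\sqrt{JT})$ lower bound of Chen and Wang (2018), for $K\le J/4$ and $T\ge J$, uses instances with $\rho\le3/5$. The rate is therefore optimal up to logarithms.

For the exact constants, let $I_i=\mathrm{KL}(p(a^{(i)})\,\|\,p(a^*))$ be the divergence between the laws of the clicked *slot* under $a^{(i)}$ and $a^*$. For $k<K$, let $I'_k$ be the corresponding divergence between the laws of the clicked *item*. Define

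$$C_{\rm kn}=\sum_{j>K}\frac{\Delta(a^{(j)})}{I_j},\qquad C_{\rm un}=C_{\rm kn}+\sum_{k<K}\frac{\Delta(a^{(k)})}{\min\{I_k,I'_k\}}.$$

**Theorem 3.** *On every regular MNL-LTR instance, every consistent policy has $\liminf_{T}\mathrm{Reg}(T)/\log T$ at least $C_{\rm kn}$ in the known setting, and at least $C_{\rm un}$ in the unknown setting.*

**Theorem 4.** *(a) On every regular MNL-LTR instance, Algorithm 1 has $\mathrm{Reg}(T)/\log T\to C_{\rm kn}$.*

*(b) Algorithm 2 has $\mathrm{Reg}(T)=O(\log T)$ on every ordinal model. On every regular MNL-LTR instance it has $\mathrm{Reg}(T)/\log T\to C_{\rm un}$.*

The upper bounds are proved in Appendix B and the lower bound in Appendix C. Theorem 3 applies to policies that know the model is MNL, so that knowledge cannot improve the leading term.

The difference $C_{\rm un}-C_{\rm kn}$ is the price of unknown position biases. If $u=\log(\alpha_k/\alpha_{k+1})$ and $v=\log(\lambda_k/\lambda_{k+1})$ are small, a Taylor expansion shows that its $k$th term is approximately $(1-\rho)\max\{u/v,v/u\}$. The price is thus large when the item gap and the slot gap are unbalanced. For problem (a) of Grant and Leslie (2020), the formulas give $C_{\rm kn}\approx24$ and $C_{\rm un}\approx45$.

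## 6. Conclusion

For click maximisation under MNL choice, the optimal asymptotic regret has a closed form in both informational settings. In each it is attained without the logit formula. With known biases, sorting by optimistic click-through rates is enough.

We have not shown that Theorem 2 holds uniformly as $\rho\to1$, and its constants are not optimised. Algorithm 2 needs the horizon, and its guarantee is asymptotic. Our arguments also rely on all clicks having equal value, which makes the best list the most competitive one.

## Appendix A. Proof of Lemma 1

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.

**(a)** We follow the peeling argument of Garivier and Cappé (2011). Fix $j$, and note that $\lambda_K\theta_j\le\lambda_1\alpha_1/(1+\lambda_1\alpha_1)\le1/2$. For $\xi\ge0$ let

$$\varphi(\xi)=-\lambda_K^{-1}\log\big(1-\lambda_K\theta_j(1-e^{-\xi})\big),\qquad\text{so that}\qquad d(x,\theta_j)=\sup_{\xi\ge0}\{\varphi(\xi)-\xi x\}.$$

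In a slot of bias $\ell\ge\lambda_K$, item $j$ is clicked with probability at least $\ell\theta_j$. Bernoulli's inequality gives $1-\ell v\le(1-\lambda_Kv)^{\ell/\lambda_K}$ for $v\in[0,1]$. Hence $\exp(\varphi(\xi)N_j(t)-\xi S_j(t))$ is a supermartingale.

For $n,y>0$ this yields

$$P\big(N_j(t)\ge n,\ d(\hat\theta_j(t),\theta_j)>y\big)\le e^{-ny}.$$

Indeed, the event is empty if $y\ge d(0,\theta_j)$. Otherwise choose $x_0\in(0,\theta_j)$ with $d(x_0,\theta_j)=y$, and take the $\xi$ attaining the supremum at $x_0$. On the event we have $\hat\theta_j(t)<x_0$, so the supermartingale is at least $e^{ny}$.

If $U_j(t)<\theta_j$, then $N_j(t)d(\hat\theta_j(t),\theta_j)>f(t)$. Since $d(0,\theta_j)\le2\le f(t)$, this forces $N_j(t)\in[1,t]$. Cover that range by at most $1+2f(t)\log t$ intervals of the form $[n,n(1+1/f(t))]$. Each contributes probability at most $e^{1-f(t)}$. The total is $O(1/(t\log^2 8t))$. Summing over $t$ and $j\le K$ proves (a).

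**(b)** Since $e^v\le1+v+v^2$ for $|v|\le1$, both processes $\exp(\pm x(S_j-\mu_j)-x^2\mu_j)$ are supermartingales. Apply Ville's inequality to each.

**(c)** Apply (b) with $y=L$ to every item and to $x=2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. The failure probability is at most $2J(2+\log_2T)e^{-L}\le T^{-4}$. Rounding $x$ down to this grid gives

$$S_j(t)\le(1+x)\mu_j(t)+2L/x$$

for $x\in[1/T,1]$. For smaller $x$ the same bound holds because $S_j(t)\le T$. Finally, $d(x,q)\ge(q-x)_+^2/(2q)$ and $f(t)\le L$, so

$$N_jU_j\le S_j+\sqrt{2LN_jU_j}\le S_j+xN_jU_j+L/(2x).$$

The two bounds give (4). $\square$

## Appendix B. Proof of Regret Upper Bounds

In B.1–B.3 we fix $T$, work on $\mathcal G_T$, and put $\kappa=\bar\rho^{1/3}$. Constants $C,C_1,\dots$ depend only on $\bar\rho$, and sums over $t$ run from $1$ to $T$.

For a list $a$ and $k\le K$, let $P_k$ be the set of items $j>k$ placed in the first $k$ slots. Let $D_k$ be the set of items $i\le k$ not placed in the first $k$ slots. Then $|P_k|=|D_k|$. Write $\nabla\lambda_k=\lambda_k-\lambda_{k+1}$.

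### B.1 The Loss above a Given Scale

Let $z_j(t)=U_j(t)/\theta_j-1$, and define

$$A(\epsilon)=\sum_t(1-g_t)(b_t-\epsilon)_+,\qquad A_j(\epsilon)=\sum_tw_j(t)(b_t-\epsilon)_+,$$

$$M_j(u)=\sum_tw_j(t)\,\mathbb I\{z_j(t)\ge u\},\qquad Z(s)=\sum_{t,j}w_j(t)(z_j(t)-s)_+=\int_s^\infty\sum_jM_j(u)\,du.$$

The $t$th term of $A(\epsilon)$ equals $(g_t-(1-g_t)\epsilon)_+$. By (2),

$$\sum_jA_j(\epsilon)\le\kappa^3A(\epsilon),\qquad \sum_t\Delta(a_t)\le\epsilon T+A(\epsilon).\tag{5}$$

The first lemma is a noisy version of the classical weak-type maximal inequality for running averages.

**Lemma 5.** *For $u>0$ and $\epsilon\ge0$, we have $(\kappa u-\epsilon)M_j(u)\le A_j(\epsilon)+CL(1+1/u)$.*

*Proof.* We may assume $\kappa u>\epsilon$ and $M_j(u)>0$. Let $t$ be the last round contributing to $M_j(u)$, and write $N=N_j(t)$. Then $M_j(u)\le\theta_jN+w_j(t)$ and $uw_j(t)\le U_j(t)\le1$.

Apply (4) with $x=(1-\kappa)u/(2(1+u))$. Since $U_j(t)\ge(1+u)\theta_j$ and $(1-x)/(1+x)\ge1-2x$, we obtain

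$$(1+\kappa u)\theta_jN\le\mu_j(t)+CL(1+1/u).$$

Now use $\mu_j(t)\le(1+\epsilon)\theta_jN+A_j(\epsilon)$. $\square$

We track the nonincreasing function

$$\Phi(\epsilon)=\int_\epsilon^\infty A(u)\frac{du}u+\frac{JL}\epsilon+JL^2+F.$$

**Lemma 6.** *For all $\epsilon>0$,*
$$\Phi(\kappa\epsilon)\le C\Phi(\epsilon),\qquad A(\epsilon)+Z(\epsilon)\le C\Phi(\epsilon).$$
*Moreover, $\Phi(1)\le C(JL^2+F)$.*

*Proof.* Lemma 5 with $\epsilon=\kappa^2u$ gives

$$M_j(u)\le C\big(A_j(\kappa^2u)/u+L/u^2+L/u\big).$$

Also $M_j(u)\le T\theta_j$, and $M_j(u)=0$ for $u>1/\theta_j$. The last term therefore contributes at most

$$\int_0^{1/\theta_j}\min\{T\theta_j,CL/u\}\,du\le1+CL\log T$$

to the integral of $M_j$. Summing over $j$ and using (5), we get $Z(s)\le C\Phi(\kappa^2s)$.

In an optimistic round, sorting gives $\sum_j\ell_j(t)U_j(t)\ge\sum_k\lambda_kU_k(t)\ge\rho$. Hence

$$g_t\le\sum_jw_j(t)z_j(t)\le\kappa^3(1-g_t)s+\sum_jw_j(t)(z_j(t)-s)_+.$$

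Any other round contributes at most $1$ to $A$. Thus $A(\kappa^3s)\le Z(s)+F$, and taking $s=\epsilon/\kappa^2$ gives $A(\kappa\epsilon)\le C\Phi(\epsilon)$. Since $A$ is nonincreasing,

$$\Phi(\kappa\epsilon)\le\kappa^{-1}\Phi(\epsilon)+\log(1/\kappa)A(\kappa\epsilon)\le C\Phi(\epsilon).$$

The bounds on $A(\epsilon)$ and $Z(\epsilon)$ follow. Finally, $A$ vanishes above $1/(1-\bar\rho)$. Applying the first inequality a bounded number of times, starting from that point, gives the bound on $\Phi(1)$. $\square$

### B.2 Most Scales Have One Threshold per Item

Lemma 6 alone gives polynomial growth of $\Phi$ in $1/\epsilon$, with too large an exponent. The difficulty is that one item can use the same surplus of clicks to pass many thresholds. The next lemma shows that at most scales only one threshold per item matters.

**Lemma 7.** *Let $\eta\in(0,1)$, $\delta_n=(\eta/2)^n$ and $m=1+\eta^{-1}\log(K/\eta)$. For all but at most $\eta^{-1}(1+\log_2(m/\eta))$ integers $n\ge0$, the following holds with $\delta=\delta_n$. There are numbers $s_1,\dots,s_J\ge0$, independent of $t$, such that in every optimistic round*

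$$g_t\le6\eta\delta+\sum_jw_j(t)s_j\,\mathbb I\{z_j(t)\ge s_j\}+2\sum_jw_j(t)(z_j(t)-\delta/2)_+.\tag{6}$$

*Proof.* **Step 1: pairing the misplaced items.** Fix an optimistic round and suppress $t$. For each $k$, pair the items of $D_k$ with those of $P_k$ arbitrarily. Let $\pi_{ij}$ be the sum of $\nabla\lambda_k$ over those $k$ at which $i\in D_k$ is paired with $j\in P_k$. Summation by parts gives

$$g=\sum_k\nabla\lambda_k\sum_{l\le k}(\theta_l-\theta_{a_l})=\sum_{i,j}\pi_{ij}(\theta_i-\theta_j).$$

If $\pi_{ij}>0$, then $i<j$ and $U_j\ge U_i\ge\theta_i$. A pair formed at $k$ has $i\le k<j$, with $j$ in one of the first $k$ slots. Therefore

$$\sum_i\pi_{ij}\le\ell_j,\qquad \sum_{j\le j'}\pi_{ij}\le\lambda_i-\lambda_{j'}\quad(j'\ge i).\tag{7}$$

**Step 2: classifying the optimal items.** Define the distance between items $i$ and $j$ as $|\log(\theta_i/\theta_j)|$. Give item $i\le K$ mass $\lambda_i\theta_i$, so that the total mass is $\rho<1$. Let $\nu(i,u)$ be the mass within distance $u$ of $i$.

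At scale $\delta$, assign each $i\le K$ to the first applicable class:

- *negligible*, if $\lambda_i<\eta\lambda_1/K$;
- *flat*, if $\lambda_j\ge(1-\eta)\lambda_i$ for every item $j>i$ within distance $\delta$;
- *light*, if $\nu(i,2\delta)\le\eta/m$;
- *atomic*, if $\nu(i,\eta\delta)>\tfrac12\nu(i,2\delta)$;
- *exceptional*, otherwise.

These classes do not depend on $t$. The negligible items have total mass at most $\eta\lambda_1\theta_1\le\eta$.

The light items also have total mass at most $\eta$. To see this, select the first light item, and then repeatedly select the next light item at distance more than $\delta$ from the last one selected. A selected item is not flat, so $\lambda$ falls by at least a factor $1-\eta$ between selections. None is negligible, so at most $m$ are selected. Every light item is within distance $\delta$ of a selected one, which gives the bound.

If $i$ is exceptional at scale $\delta_n$, then $\nu(i,2\delta_n)>\eta/m$ and $\nu(i,2\delta_{n+1})\le\frac12\nu(i,2\delta_n)$. This can happen for at most $1+\log_2(m/\eta)$ values of $n$. Summing against the masses, the exceptional mass exceeds $\eta$ for at most the stated number of scales. Fix any other scale.

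Two atomic items within distance $\delta$ of each other are in fact within distance $2\eta\delta$. Otherwise their balls of radius $\eta\delta$ would be disjoint and contained in both balls of radius $2\delta$. Each small ball would then be heavier than the other.

For each item $j$, consider the atomic items $i$ with $\theta_j\le\theta_i\le e^\delta\theta_j$. Define $s_j$ so that $(1+s_j)\theta_j$ is the least such $\theta_i$, and put $s_j=0$ if there is none.

**Step 3: bounding the pairs.** A pair at distance more than $\delta$ has $z_j\ge\delta$, so $\theta_i-\theta_j\le\theta_jz_j\le2\theta_j(z_j-\delta/2)$. By (7), these pairs contribute at most the last term of (6).

Every remaining pair has $\theta_i-\theta_j\le\delta\theta_i$. By (7), those with $i$ negligible, light or exceptional contribute at most $3\eta\delta$. Those with $i$ flat contribute at most $\eta\delta$. If $i$ is atomic, then $U_j\ge\theta_i\ge(1+s_j)\theta_j$, and

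$$\theta_i-\theta_j\le2\eta\delta\,\theta_i+\theta_js_j\,\mathbb I\{z_j\ge s_j\}.$$

Summing this bound with (7) completes the proof. $\square$

### B.3 Proof of Theorem 2

Let $C_1=6/((1-\bar\rho)(1-\kappa^2))$ and $\eta\le1/C_1$. Until we fix $\eta$, constants do not depend on it. Call $n$ *good* if (6) holds at $\delta=\delta_n$. For a good $n$, put $\epsilon=C_1\eta\delta\le\delta$.

We have

$$s_j\le\kappa^{-1}(\kappa s_j-\epsilon)_++\epsilon/\kappa,\qquad \sum_jw_j(t)\,\epsilon/\kappa\le\kappa^2(1-g_t)\epsilon,\qquad 6\eta\delta\le(1-\kappa^2)(1-g_t)\epsilon.$$

Substitute these bounds into (6), subtract $(1-g_t)\epsilon$, and sum the positive parts over $t$. This gives

$$A(\epsilon)\le\kappa^{-1}\sum_j(\kappa s_j-\epsilon)_+M_j(s_j)+2Z(\delta/2)+F.$$

Only items with $s_j>\epsilon$ contribute to the sum. Lemmas 5 and 6, together with (5), now give

$$A(\epsilon)\le\kappa^2A(\epsilon)+C\big(\Phi(\delta)+JL/\epsilon\big).$$

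The first term can be absorbed on the left. Also $\Phi(\epsilon)\le\Phi(\delta)+\log(1/\eta)A(\epsilon)+JL/\epsilon$. Since $\delta_{n+1}=\epsilon/(2C_1)$, Lemma 6 yields

$$\Phi(\delta_{n+1})\le C_2\log(1/\eta)\big(\Phi(\delta_n)+JL/\delta_{n+1}\big).\tag{8}$$

Fix $\eta$, depending only on $\bar\rho$, so small that $C_2\sqrt\eta\log(1/\eta)\le1/2$. Define

$$y_n=\frac{\Phi(\delta_n)}{JL/\delta_n+(JL^2+F)/\sqrt{\delta_n}}.$$

For good $n$, (8) gives $y_{n+1}\le y_n/2+C_3\le\max\{y_n,2C_3\}$. For every $n$, Lemma 6 gives $y_{n+1}\le Cy_n$, and it also gives $y_0\le C$. By Lemma 7, at most $C(1+\log\log3K)$ indices are not good. Therefore $y_n\le C(\log3K)^C$ for all $n$.

Using (5), Lemma 6 and Lemma 1, we obtain for every $n$

$$\mathrm{Reg}(T)\le1+\delta_nT+C(\log3K)^C\Big(\frac{JL}{\delta_n}+\frac{JL^2}{\sqrt{\delta_n}}\Big).$$

Note that $JL^2/\sqrt{\delta_n}\le JL/\delta_n+JL^3$. If $T\ge JL$, choose $\delta_n$ within a factor $2/\eta$ of $\sqrt{JL/T}$. If $T<JL$, the theorem is trivial. $\square$

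### B.4 Proof of Theorem 4(a)

By Theorem 3, it suffices to prove the upper bound. Constants may now depend on the instance. Let $V(t)$ count the suboptimal rounds up to $t$, and let $b_{\min}$ be the least value of $b_t$ produced by a suboptimal list. Each suboptimal round adds at least $(1-\rho)b_{\min}/2$ to $A(b_{\min}/2)$. Lemma 6, applied with horizon $t$, therefore gives

$$V(t)\le c\,(\log^2(2t)+F)\quad\text{on }\mathcal G_t.\tag{9}$$

Put $t_0=\lceil\exp((\log T)^{1/3})\rceil$ and $V_0=V(2t_0)$. Then $\mathbb EV_0=o(\log T)$.

Let $\mathcal E$ be the event that $F\le\sqrt{t_0}$, that $\mathcal G_t$ holds for all $t\ge t_0$, and that

$$|S_j(t)-\mu_j(t)|\le(\log t_0)^{-1/4}\mu_j(t)+(\log t_0)^{3/4}\quad\text{for all }j,t.$$

Lemma 1 gives $P(\mathcal E^c)=o(\log^{-2}T)$. By (9), the event $\mathcal E^c$ contributes $O(1)$ to the regret. We now work on $\mathcal E$ with $T$ large. Each $o(1)$ below is deterministic and uniform over $t\ge t_0$.

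Write $\bar\theta_j=\mu_j/N_j\le1$. We have $\hat\theta_j=\bar\theta_j+o(1)$ whenever $N_j$ is at least a fixed multiple of $\log t_0$. Also, $U_j$ is a continuous function of $(\hat\theta_j,f(t)/N_j)$, nondecreasing in each argument.

**The optimal items.** By (9), $V(t)=o(1)\,t$. Optimal rounds display all the items $1,\dots,K$ and have $b_t=0$. Hence

$$U_i(t)=\theta_i+o(1)\qquad(i\le K,\ t\ge t_0).\tag{10}$$

**The other items.** Let $t_1\in[t_0,2t_0]$ be an optimal round, and fix $q_0\in(\theta_K,1)$. In any optimal round $t'\ge t_1$, every $j>K$ has $U_j(t')\le U_K(t')<q_0$. Consequently

$$f(t')/N_j(t')\le d(0,q_0).\tag{11}$$

In particular, $\hat\theta_j(t)=\bar\theta_j(t)+o(1)$ for all $t\ge t_1$.

The quantity $\bar\theta_j$ is a weighted average of $\alpha_j/(1+W(a))$ over past lists containing $j$. Among such lists, $a^{(j)}$ maximises $W$. Put $x_j=\alpha_j/(1+W(a^{(j)}))$, which is less than $\theta_K$. Then $\bar\theta_j\ge x_j$, and displaying $a^{(j)}$ never increases $\bar\theta_j$.

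We claim that every round from $t_1$ onwards displays either an optimal list or some $a^{(j)}$ with $j>K$. Suppose this holds before round $t>t_1$, and let $t'$ be the last optimal round before $t$. Then $t'\ge\max\{t_1,t/2\}$. For $j>K$, the induction hypothesis and (11) give

$$\hat\theta_j(t)\le\hat\theta_j(t')+o(1),\qquad \frac{f(t)}{N_j(t)}\le\frac{f(t')}{N_j(t')}+o(1).$$

These arguments lie in a fixed compact set, so $U_j(t)\le U_j(t')+o(1)\le\theta_K+o(1)$. By (10), the first $K-1$ slots hold items $1,\dots,K-1$ in order. This proves the claim.

**Counting the experiments.** Let $n_j$ count the displays of $a^{(j)}$ in $[t_1,T]$, and fix $0<\epsilon<(\theta_K-x_j)/3$. At the last such display,

$$N_j\ge\lambda_K(n_j-1),\qquad \bar\theta_j\le x_j+V_0/N_j,\qquad U_j\ge U_K\ge\theta_K-\epsilon.$$

Either $N_j\le V_0/\epsilon$, or $\hat\theta_j\le x_j+2\epsilon$. The definition of the index therefore gives

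$$n_j\le1+\frac{V_0}{\epsilon\lambda_K}+\frac{f(T)}{\lambda_K\,d(x_j+2\epsilon,\theta_K-\epsilon)}.$$

The laws $p(a^{(j)})$ and $p(a^*)$ agree conditionally on $Q\ne K$. Thus $I_j=\mathrm{kl}(\lambda_Kx_j,\lambda_K\theta_K)=\lambda_Kd(x_j,\theta_K)$. The total loss on $\mathcal E$ is at most $V_0+\sum_{j>K}n_j\Delta(a^{(j)})$. Take expectations, let $T\to\infty$, and then let $\epsilon\to0$. $\square$

### B.5 Proof of Theorem 4(b)

Fix an ordinal model, and let $c>0$ denote constants depending on it. Pair each list with the list obtained by exchanging two given items. By the first ordinal property, the better item has the larger click probability under a uniformly random list. The second property gives the same conclusion for slots. By Hoeffding's inequality, $\mathrm{Sort}(m)$ gets the slot order or the ordered top $K$ items wrong with probability $O(e^{-cm})$.

Except with probability $O(T^{-2})$, every coordinate of $\hat p$ is within $1/n$ of $p=p(\hat a)$. On this event $\hat m(h)\ge\mathbb E_ph$ for every bet, and we condition on it.

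**A wrong guess.** Some claim is false. By (3), each of its at most $n^3$ products is a nonnegative supermartingale. The claim is therefore accepted with probability at most $1/T$. Steps 1–3 and the recovery sort last $O(n^3)$ rounds in total. Hence wrong guesses contribute at most

$$O(n^3e^{-c\sqrt n})+O(1)+O(Te^{-cn^2})=O(1)$$

to the regret.

**A correct guess.** Step 1 costs $O(\sqrt n)$ and Step 2 costs nothing. For each claim, define

$$\gamma=\sup_{\text{bets }h}\big\{\mathbb E_q\log h-\log\mathbb E_ph\big\}.$$

Since $q(o_-)<p(o_-)$, lowering $h(o_-)$ slightly from the constant bet $1$ shows that $\gamma>0$.

Fix $0<\gamma'<\gamma$ and a bet whose value exceeds $\gamma'$. For large $n$, the nearest grid bet has uniformly bounded increments $\log(h/\hat m(h))$, whose mean exceeds $\gamma'$ by a fixed amount. By Hoeffding's inequality, the claim is accepted within $\lceil\log(n^3T)/\gamma'\rceil$ displays, except with probability exponentially small in $n$. The exceptional case contributes $O(1)$, as above. Letting $\gamma'\uparrow\gamma$ for each claim gives

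$$\limsup_{T}\frac{\mathrm{Reg}(T)}{\log T}\le\sum_{i\ne K}\frac{\Delta(a^{(i)})}{\gamma_i}<\infty,$$

where $\gamma_i$ is the least $\gamma$ among the claims tested on $a^{(i)}$.

Under MNL choice, the ratio $q/p$ is itself proportional to a bet. For the three types of claim, its values at $(o_-,o_+)$ are

$$\Big(\frac{\alpha_{k+1}}{\alpha_k},\frac{\alpha_k}{\alpha_{k+1}}\Big),\qquad\Big(\frac{\lambda_{k+1}}{\lambda_k},\frac{\lambda_k}{\lambda_{k+1}}\Big),\qquad\frac{\alpha_j}{\alpha_K}.$$

Thus $\gamma\ge\mathrm{KL}(q\|p)$, which equals $I_k$, $I'_k$ or $I_j$ respectively. The sum is therefore at most $C_{\rm un}$, and Theorem 3 gives equality. $\square$

## Appendix C. Proof of Regret Lower Bound

We attach one alternative instance to each neighbour, and divide the regret of any list among the neighbours. We then show that no list gains information about an alternative more cheaply than the attached neighbour does. In the known setting only the neighbours with index $j>K$ are used.

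### C.1 Dividing the Regret

Put $G(a)=W^*-W(a)$ and $\nabla\alpha_u=\alpha_u-\alpha_{u+1}$, with $\alpha_{J+1}=0$. Let $\ell_j$ be the bias of the slot holding item $j$ in $a$, or $0$ if there is none. Summing by parts in both indices,

$$G(a)=\sum_{u=1}^J\sum_{v=1}^K\nabla\alpha_u\nabla\lambda_v\Big(\min\{u,v\}-\#\{l\le v:a_l\le u\}\Big).$$

For $v\le u$, the bracket counts items beyond $u$ in the first $v$ slots. For $u\le v$, it counts items up to $u$ that are outside the first $v$ slots. In particular, every term is nonnegative.

For $k<K$, the terms with $\max\{u,v\}=k$ sum to

$$G_k(a)=|P_k|\,\nabla\alpha_k\nabla\lambda_k+\nabla\alpha_k\sum_{j\in P_k}(\ell_j-\lambda_k)+\nabla\lambda_k\sum_{i\in D_k}(\alpha_i-\alpha_k).$$

The terms with $u\ge K$ sum to $\sum_{j>K}G_j(a)$, where $G_j(a)=\ell_j(\alpha_K-\alpha_j)$. These sets of terms are disjoint, so

$$\sum_{i\ne K}G_i(a)\le G(a).\tag{12}$$

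Note that $G(a^{(k)})=\nabla\alpha_k\nabla\lambda_k$ and $G(a^{(j)})=\lambda_K(\alpha_K-\alpha_j)$. The ratio $R_i(a)=G_i(a)/G(a^{(i)})$ is thus either $0$ or at least $1$.

### C.2 The Alternative Instances

For $j>K$, multiply $\alpha_j$ by $e^c$, where $c=\log(\alpha_K/\alpha_j)$. Put $X(a)=\ell_j\alpha_j$ and $Y(a)=0$.

For $k<K$, multiply every $\alpha_j$ with $j>k$ by $e^c$, and every $\lambda_l$ with $l>k$ by $e^{-c}$. Choose

$$c=\log(\alpha_k/\alpha_{k+1})\ \text{ if }I_k\le I'_k,\qquad c=-\log(\lambda_k/\lambda_{k+1})\ \text{ otherwise}.$$

Put $X(a)=\sum_{j\in P_k}\ell_j\alpha_j$ and $Y(a)=\sum_{i\in D_k}\ell_i\alpha_i$.

In both cases, the alternative multiplies displayed weights totalling $X(a)$ by $e^c$, and displayed weights totalling $Y(a)$ by $e^{-c}$. It leaves all other weights unchanged. Write $W'(a)$ for the new total weight, and $\mathrm{KL}_i(a)$ for the divergence from $p(a)$ to the new click law.

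On $a^{(i)}$, the alternative reproduces the weights of $a^*$, slot by slot if $c>0$ and item by item if $c<0$. Hence $W'(a^{(i)})=W^*$. Moreover, $\mathrm{KL}_i(a^{(i)})$ equals $I_i$ for $i>K$ and $\min\{I_i,I'_i\}$ for $i<K$.

**Lemma 8.** *For every list $a$ and every neighbour $a^{(i)}$,*
$$(1+W(a))\,\mathrm{KL}_i(a)\le R_i(a)\,(1+W(a^{(i)}))\,\mathrm{KL}_i(a^{(i)}).$$

*Proof.* Write $R=R_i(a)$. We first show that

$$X(a)\le R\,X(a^{(i)}),\qquad Y(a)\le R\,Y(a^{(i)}).\tag{13}$$

For $i>K$ this is immediate. For $i=k<K$, the bounds $\nabla\lambda_k\le\lambda_k$ and $\nabla\alpha_k\le\alpha_k$ give

$$R\ge\sum_{j\in P_k}\ell_j/\lambda_k,\qquad R\ge\sum_{j\in D_k}\alpha_j/\alpha_k.$$

Items in $P_k$ have $\alpha_j\le\alpha_{k+1}$, and items in $D_k$ have $\ell_j\le\lambda_{k+1}$. Since $X(a^{(k)})=\lambda_k\alpha_{k+1}$ and $Y(a^{(k)})=\lambda_{k+1}\alpha_k$, (13) follows.

If $R=0$, then (13) gives $\mathrm{KL}_i(a)=0$. Assume now that $R\ge1$. By (12), $W(a)\le W(a^{(i)})$.

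Suppressing the argument $a$, we have

$$(1+W)\,\mathrm{KL}_i=-cX+cY+(1+W)\log\frac{1+W'}{1+W},\qquad W'-W=(e^c-1)X+(e^{-c}-1)Y.$$

Let $\sigma=(1+W(a^{(i)}))/(1+W^*)\le1$ and $\psi(x)=\sigma(e^x-1)-x$. The tangent bound $\log y\le\sigma y-1-\log\sigma$ gives

$$(1+W)\,\mathrm{KL}_i\le(\sigma-1-\log\sigma)(1+W)+\psi(c)X+\psi(-c)Y,$$

with equality at $a=a^{(i)}$. By (13) and the bound on $W(a)$, it remains to check that the three coefficients are nonnegative.

The first one clearly is. For $x=|c|$ we have $\psi(-x)\ge e^{-x}-1+x\ge0$. With $k=\min\{i,K\}$, each choice of $c$ satisfies $G(a^{(i)})\le\lambda_k\alpha_k(1-e^{-x})$. Since $\lambda_k\alpha_k\le\min\{1,W^*\}$,

$$1-\sigma=\frac{G(a^{(i)})}{1+W^*}\le\frac{1-e^{-x}}2.$$

Therefore $\psi(x)\ge\frac12(1+e^{-x})(e^x-1)-x=\sinh x-x\ge0$. $\square$

### C.3 Proof of Theorem 3

Let $\beta_i=\Delta(a^{(i)})/\mathrm{KL}_i(a^{(i)})$. The sum of the $\beta_i$ is $C_{\rm kn}$ or $C_{\rm un}$, according to the setting. By Lemma 8, (1) and (12),

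$$\sum_i\beta_i\,\mathrm{KL}_i(a)\le\frac{\sum_iG_i(a)}{(1+W^*)(1+W(a))}\le\Delta(a)\quad\text{for every list }a.\tag{14}$$

Fix $\epsilon>0$ and increase each $|c|$ slightly. Every originally optimal list keeps its click law and becomes strictly suboptimal. The perturbed alternatives are regular after relabelling. If a bias now slightly exceeds $1$, divide all biases and multiply all attractiveness parameters by a common factor. This changes no click law, and it is admissible because $\alpha_1<1$.

There are finitely many lists, and both sides of (14) vanish on the optimal ones. For small enough perturbations, (14) therefore holds for the new divergences with right side $(1+\epsilon)\Delta(a)$.

Let $n_a$ count the displays of $a$, and let $\zeta$ be the fraction of rounds spent on originally optimal lists. The chain rule and data processing (Garivier et al., 2019) give, for each alternative $i$,

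$$\sum_a\mathbb E[n_a]\,\mathrm{KL}_i(a)\ge\mathrm{kl}(\mathbb E\zeta,\mathbb E_i\zeta),$$

where $\mathbb E_i$ denotes expectation under that alternative. Consistency gives $\mathbb E\zeta\to1$ and $\mathbb E_i\zeta\le T^{-1+o(1)}$. The right side is thus at least $(1-o(1))\log T$. Multiplying by $\beta_i$ and summing,

$$(1+\epsilon)\,\mathrm{Reg}(T)\ge(1-o(1))\sum_i\beta_i\log T.$$

Letting $\epsilon\to0$ completes the proof. $\square$
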